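# A SQUARE-ROOT LAW FOR REPLICATION IN EMPIRICAL BAYES ESTIMATION WITH UNKNOWN LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each unit of a population has its own distribution $F$, drawn from an unknown prior. There are $n$ historical units with $K$ observations each and a present unit with $M\ge K$ observations. The mean of a bounded statistic under the present $F$ is estimated with square loss. We construct one empirical Bayes rule, using no knowledge of the likelihood, whose limiting regret as $n\to\infty$ is at most
$$M^{-1}\exp\{Cd^4-cK^2/(d^{10}M)\}$$
whenever the prior is carried by a model of dimension at most $d$. Dimension is defined by a covering condition and an estimation condition in Hellinger distance. Neither smoothness nor identifiability of the prior is assumed, and every one-parameter exponential family has $d\le5$. Thus $K$ of order $d^7\sqrt M$ makes the regret a small fraction of $1/M$. For $d\le cM$, order $\sqrt{dM}$ is necessary in some models. For a known discrete exponential family on a compact parameter interval and $C\sqrt M\le K\le M$, the logarithm of the number of historical units required is of order $\log M+M/K$.

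## § 1. Introduction and Summary

Let $\mathscr X$ be a countable set with counting measure, or a Euclidean space with Lebesgue measure. We consider distributions $F$ on $\mathscr X$ that have a density, also written $F$. A *model* is any set of these. The classical example is the discrete exponential family
$$P_\theta(X=x)=h(x)\beta(\theta)\theta^x,\qquad x=0,1,2,\dots,\quad\theta\in\Theta, \tag{1}$$
where $h\ge0$ may have gaps or finite support.

Let $F_1,\dots,F_n,F$ be drawn independently from an unknown prior $\Pi$. We see $K$ independent observations from each historical $F_i$, and $M$ from the present $F$. For a given $\varphi:\mathscr X\to[0,1]$ we estimate
$$\mu(F)=\int\varphi\,dF$$
under square loss. The *regret* $\operatorname{Reg}(\delta_n,\Pi)$ of an empirical Bayes (EB) rule $\delta_n$ is its overall risk minus the Bayes risk based on the $M$ present observations. The sample mean already has risk at most $1/(4M)$, so regret should be compared with $1/M$. Our purpose is to find how small $K$ may be.

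The history is as follows. Robbins [1] introduced the problem with $K=M=1$. Chen [2] proved that in (1), with $h$ known and everywhere positive, an asymptotically optimal estimator of $\theta$ exists under a second moment condition alone. He also noted two obstacles. On a finite sample space such estimators generally do not exist. And the method of Johns [3], which needs no likelihood, requires an extra historical observation, $K=M+1$.

Ignatiadis, Saha, Sun and Muralidharan [4] take $K=M$ and asymptotically do at least as well as the Bayes rule for $M-1$ observations. O'Bryan [5] allows varying sample sizes in a known family (1). Li and Yang [6] determine the exponential rate of the unavoidable regret for coin tosses with $K=M$.

For coin tosses, polynomial approximation gives information when $K<M$. The prior can be recovered to Wasserstein distance of order $1/K$ [7, 8]. By Bogdanov, Mande, Thaler and Williamson [9], two priors that give the same law to $K$ tosses give laws to $M$ tosses within $O(M^{3/2})e^{-cK^2/M}$ of each other. Related recovery results assume a low-dimensional linear span [10] or finitely many components [11, 12]. A general model has none of these features, and two questions arise.

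1. If the likelihood is unknown, can historical units much shorter than the present one determine its Bayes rule almost exactly?
2. If so, how short may they be, and how many are needed?

Write $H(F,G)=\|\sqrt F-\sqrt G\|_2$, and let $\|\cdot\|$ be the total variation ($L^1$) norm. Diameters refer to $H$.

**Definition.** A model $\mathscr P$ has *dimension at most* $d$, a positive integer, if the following hold.

(A) Every subset of diameter at most $r\le1$ is a union of at most $2^d$ sets of diameter at most $r/2$.

(B) For each $k$ there is an estimator $\hat F_k$ from $k$ observations, with countably many values in $\mathscr P$, such that
$$P_F\{H(\hat F_k,F)>\rho\}\le\exp(d-k\rho^2/d)\qquad(F\in\mathscr P,\ \rho>0).$$

A prior has dimension at most $d$ if it is carried by such a model.

By Lemma 1 below, every one-parameter exponential family has dimension at most 5. So the families (1) are covered for all $h$ and all priors. Also covered is any model indexed by a bounded Euclidean set with $H(F_t,F_{t'})\asymp|t-t'|^\alpha$ for some $\alpha>0$, regular or not.

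For a signed measure $\nu$ on distributions put $\nu^{(k)}=\int F^{\otimes k}\,d\nu(F)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *Let $\nu$ be carried by a model of dimension at most $d$, with $\|\nu\|\le1$. Then for $1\le K\le M$,*
$$\|\nu^{(M)}\|\le e^{Cd^4}\big(\|\nu^{(K)}\|+e^{-K}\big)^{cK/(d^{10}M)}. \tag{2}$$

**Theorem 2.** *For $1\le K\le M$ there is an EB rule $\delta_n$, depending only on $K$, $M$ and $\varphi$, such that for every $d$ and every prior $\Pi$ of dimension at most $d$,*
$$\limsup_{n\to\infty}\operatorname{Reg}(\delta_n,\Pi)\le\frac1M\exp\Big(Cd^4-\frac{cK^2}{d^{10}M}\Big). \tag{3}$$

The rule is told neither the model nor its dimension. In particular, in (1) with $h$ unknown, $K\ge C\sqrt{M\log(1/\varepsilon)}$ gives limiting regret at most $\varepsilon/M$ for $\varepsilon\le1/2$, with the same $C$ for every $h$ and every prior.

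The proof borrows two devices from the theory of computation. Lemma 3 adapts the quantum mean estimation operator of Kothari and O'Donnell [13], applied to the statistic that they use to recover Belovs' theorem [14] on distinguishing two distributions. Lemma 4 adapts the isolation idea of Valiant and Vazirani [15], as used for probabilistic polynomials in [16]. The second device is what makes the dependence on $d$ polynomial rather than exponential. All our procedures use ordinary observations.

The two theorems are proved in § 2. In § 3 we bound $n$ and prove lower bounds.

## § 2. Proof of the Theorems

We begin with some facts about dimension. Iterating (A) shows that
$$\text{a set of diameter}\le\rho\le1\text{ splits into at most }(2\rho/\epsilon)^d\text{ sets of diameter}\le\epsilon\quad(\epsilon\le\rho). \tag{4}$$

We use two results of Le Cam and Birgé [17, 18].

- Given $G\ne G'$ and $k$ observations, there is a test between $G$ and $G'$ that errs with probability at most $e^{-ckH^2(G,G')}$ whenever $F$ is within $H(G,G')/4$ of one of them.
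- If (A) holds for all $r>0$, there is an estimator with finitely many values in $\mathscr P$ for which $P_F\{H(\hat F_k,F)>\rho\}\le\exp(Cd-ck\rho^2)$. Such a model therefore has dimension at most $Cd$.

**Lemma 1.** (a) *A one-parameter exponential family has dimension at most 5.*

(b) *If $\mathscr P$ and $\mathscr P'$ have dimension at most $d$, then $\mathscr P\cup\mathscr P'$ has dimension at most $Cd$.*

(c) *If $\mathscr P$ has dimension at most $d$, then $\{F^{\otimes b}:F\in\mathscr P\}$ has dimension at most $2d$ for every $b$.*

*Proof* (a) Let $t$ be the natural parameter and $\gamma$ the cumulant function. Put
$$B(s,t)=-\log\big(1-\tfrac12H^2(F_s,F_t)\big)=\tfrac12\gamma(s)+\tfrac12\gamma(t)-\gamma\big(\tfrac{s+t}2\big).$$
Convexity of $\gamma$ gives $B(s,u)\ge B(s,t)+B(t,u)$ for $s<t<u$. Also $H^2/2\le B\le H^2$ when $H\le1$. So a set of diameter at most $r\le1$ contains at most 32 points with mutual distances exceeding $r/4$. A maximal such collection gives (A).

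The likelihood is almost surely bounded. Choose $\hat t$ from a countable dense set so as to maximize the log-likelihood to within 1. Let $s$ be the first point to the right of the true $t$ with $H(F_s,F_t)=\rho$, if there is one. If $\hat t>s$, concavity of the log-likelihood shows that the likelihood ratio of $s$ to $t$ is at least $e^{-1}$. By Markov's inequality for its square root, this has probability at most $e^{1/2}e^{-k\rho^2/2}$. The left side is treated alike, and (B) follows.

(b) Only (B) needs proof. Compute the two estimates $G,G'$ from half of the sample, and test between them on the other half. Suppose $F\in\mathscr P$ and $H(G,F)\le\rho/5$. If $H(G,G')\le4\rho/5$, both estimates are within $\rho$ of $F$. Otherwise the test selects $G$ except with probability $e^{-ck\rho^2}$. This gives (B) with $Cd$.

(c) Let $b\ge2$ and let $H_b$ be the distance between $b$-fold products. From $1-H_b^2/2=(1-H^2/2)^b$ we have $H_b\le\sqrt b\,H$, and $H_b\ge\sqrt{b/2}\,H$ when $H_b\le1$. Two applications of (A) give (A) for the products, and $\hat F_{kb}^{\otimes b}$ satisfies (B). ∎

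Say that a real function $f$ of $F$ has *weight at most* $w$ if
$$f(F)=\int a\,dF^{\otimes k}\quad\text{for all }F,\qquad\text{with }k\le w\text{ and }|a|\le e^w.$$
Weights add under multiplication, since the factors may use separate observations. A sum of $m$ functions of weight at most $w$ has weight at most $w+\log m$.

The main task is to approximate the expectation of a bounded statistic of $M$ observations by a function of weight $O(\sqrt M)$. The next lemma does this near a fixed $G$. Write
$$\big(G+z(F-G)\big)^{\otimes M}=\sum_jz^jD_j,\qquad T_\ell(F,G)=\sum_{j\le\ell}D_j .$$

**Lemma 2.** *Let $1\le\ell\le M$, $u\ge1$ and $H=H(F,G)$. Then*
$$\|F^{\otimes M}-T_\ell(F,G)\|\le\begin{cases}e^{-\ell/2},&\text{if }90MH^2\le\ell,\\ (4u^2)^\ell,&\text{if }90MH^2\le u^2\ell.\end{cases}$$
*For $|\psi|\le1$, the function $F\mapsto\int\psi\,dT_\ell(F,G)$ has weight at most $C\sqrt{\ell M}$.*

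*Proof* For $a\ge0$ and complex $v$,
$$|a+v|\le a+\operatorname{Re}v+\min\{|v|^2/(2a),\,2|v|\}.$$
Treating $F\le4G$ and $F>4G$ separately, one finds
$$\min\{(F-G)^2/(2G),\,2|F-G|\}\le6(\sqrt F-\sqrt G)^2 .$$
Integration gives $\|G+z(F-G)\|\le1+6\max(|z|,|z|^2)H^2$. By Cauchy's estimate, for every $\varrho>0$,
$$\|D_j\|\le\varrho^{-j}\exp\{6M\max(\varrho,\varrho^2)H^2\}.$$
Taking $\varrho=e$ and summing over $j>\ell$ proves the first bound. Taking $\varrho=u^{-2}$ and summing over $j\le\ell$ gives the bound $1+(\ell+1)e^{\ell/15}u^{2\ell}\le(4u^2)^\ell$.

Finally, $D_j$ is a sum of $\binom Mj$ products, each with $j$ factors $F-G$. Replace each occurrence of $F$ in a product by the point mass at a separate observation. This gives an unbiased estimate from $\ell$ observations, bounded by
$$\sum_{j\le\ell}\binom Mj2^j\le(2eM/\ell)^\ell\le e^{C\sqrt{\ell M}}.\qquad∎$$

We next construct cut-off functions. Put $\kappa=10^{-3}$. An ordinary test between distributions at distance $\rho$ needs about $\rho^{-2}$ observations. The following substitute has weight of order $\rho^{-1}$.

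**Lemma 3.** *Let $\rho=H(G,G')>0$. There is a function $p$ of weight at most $C/\rho$, with $0\le p(F)\le1$ for all $F$, such that*
$$p(F)\le\tfrac13\ \text{ if }H(F,G)\le\kappa\rho,\qquad p(F)\ge\tfrac23\ \text{ if }H(F,G')\le\kappa\rho,$$
*and $|p(F)-p(F')|\le2500\,H(F,F')/\rho$ for all $F,F'$.*

*Proof* Let $g=(\sqrt{G'}-\sqrt G)/(\sqrt{G'}+\sqrt G)$, with $0/0=0$. Then $|g|\le1$ and $\int g\,(G'-G)=\rho^2$. Both $\int g^2G$ and $\int g^2G'$ are at most $\rho^2$.

Suppose $F$ is within $\kappa\rho$ of $G^*\in\{G,G'\}$. Then $\|g\sqrt F\|_2\le2\rho$, and the Cauchy–Schwarz inequality gives $|\int g\,(F-G^*)|\le3\kappa\rho^2$. Put
$$y=\frac{g-\int gG'}{60\rho},\qquad\bar y=\int yF,\qquad s^2=\int y^2F .$$
In both cases $s\le1/20$. Near $G'$ we have $|\bar y|\le\kappa\rho/20$, and near $G$ we have $|\bar y|\ge(1-3\kappa)\rho/60$.

For arbitrary $F$ let $\xi=\sqrt F$. On complex $L^2$, let $U$ be multiplication by $(1-iy)/(1+iy)$, and let $W=(2\xi\xi^*-I)U$. This operator is unitary. With $k=\lceil300/\rho\rceil\le302/\rho$, define
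$$p(F)=\Big\|\frac1k\sum_{j<k}W^j\xi\Big\|_2^2\in[0,1].$$
The vector $v=(1+iy)\xi$ satisfies $\|v-\xi\|_2=s$ and
$$Wv=v-2i\bar y\,\xi .$$

It follows that $\|W^j\xi-\xi\|_2\le2s+2j|\bar y|$. Near $G'$ this gives $\sqrt p\ge1-2s-k|\bar y|\ge0.88$.

It also follows that $W^kv-v=-2i\bar y\sum_{j<k}W^j\xi$. Near $G$ this gives $\sqrt p\le\|v\|_2/(k|\bar y|)\le0.21$.

Changing $F$ to $F'$ changes $W$ by at most $4H(F,F')$ in operator norm. It therefore changes $p$ by at most $8kH(F,F')$.

Finally, $p$ is a convex combination of the numbers $\operatorname{Re}\langle\xi,W^j\xi\rangle$, $j<k$. Expanding $W^j$ expresses $\langle\xi,W^j\xi\rangle$ through products of at most $k$ factors $\langle\xi,U^l\xi\rangle$, with coefficients of total modulus $3^j$. Each factor is the $F$-expectation of a function of modulus one. So $p$ has weight at most $2k$. ∎

A cut-off around $G$ must exclude about $2^{Cd}$ directions at once. Multiplying that many tests would give a weight exponential in $d$. The next lemma avoids this.

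**Lemma 4.** *Let $L\ge2$ be an integer and $N\ge L^3$. Let $p_1,\dots,p_m$, $m\le e^L$, be functions with values in $[0,1]$ and weight at most $w$, where $w\ge1$. Let $\mathscr V$ be a set of at most $e^L$ distributions, with $\max_lp_l(V)\ge2/3$ for each $V\in\mathscr V$. Then there is a function $q$ of weight at most $CL^4Nw$ such that*

(i) *$|q(F)|\le e^{200L^3}$ for all $F$;*

(ii) *$|q(F)-1|\le e^{-N}$ if $\max_lp_l(F)\le1/3$;*

(iii) *$|q(F)|\le e^{-N}$ if $\max_l|p_l(F)-p_l(V)|\le1/(30L)$ for some $V\in\mathscr V$.*

*Proof* Put $\alpha=1/(3(2L+1))$. A *trial* consists of a threshold $\tau=\frac13+(i+\frac12)\alpha$, with $1\le i\le2L$, and a set $S\subset\{1,\dots,m\}$. It *isolates* $V$ if one index $l\in S$ has $p_l(V)\ge\tau+\alpha/2$ and all other indices in $S$ have $p_l(V)<\tau-\alpha/2$.

Draw a trial at random. Choose $i$ uniformly, choose $a$ uniformly from $\{1,\dots,3L\}$, and put each index in $S$ independently with probability $2^{-a}$.

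Fix $V$ and let $n_i=\#\{l:p_l(V)\ge\frac13+i\alpha\}$. Then $e^L\ge n_1\ge\dots\ge n_{2L+1}\ge1$. Hence $n_i\le e\,n_{i+1}$ for at least half of the values of $i$. For such an $i$, some admissible $a$ satisfies $2n_i\le2^a<4n_i$. Given this $i$ and $a$, the probability of isolation is
$$n_{i+1}2^{-a}(1-2^{-a})^{n_i-1}\ge1/(8e).$$
So a random trial isolates $V$ with probability at least $1/(132L)$. By a union bound, there are $T=200L^2$ trials $(\tau_t,S_t)$ such that every $V\in\mathscr V$ is isolated by one of them.

Let $s=\lceil8(N+LT)/\alpha^2\rceil\le CL^2N$ and $u_t(p)=P\{\operatorname{Bin}(s,p)>\tau_ts\}$. Define
$$q=\prod_{t=1}^T\Big(1-\sum_{l\in S_t}u_t(p_l)\Big).$$
Each factor has modulus at most $m$, which gives (i).

By Hoeffding's inequality, $u_t(p)$ is within $\epsilon=e^{-N-LT}$ of $\mathbf 1\{p>\tau_t\}$ whenever $|p-\tau_t|\ge\alpha/4$. In case (ii) all factors lie in $[1-m\epsilon,1]$, so $|q-1|\le Tm\epsilon\le e^{-N}$. In case (iii), since $1/(30L)\le\alpha/4$, the factor of an isolating trial has modulus at most $m\epsilon$. Thus $|q|\le m^T\epsilon\le e^{-N}$.

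Each $u_t(p_l)$ is a sum of at most $2^s$ products of $s$ factors $p_l$ or $1-p_l$. It has weight at most $3sw$, so $q$ has weight at most $5Tsw$. ∎

**Lemma 5.** *Let $\mathscr P$ have dimension at most $d$, let $N\ge Cd^4$, and let $|\psi|\le1$ on $\mathscr X^M$. There is a function $f$ of weight at most $Cd^5\sqrt{NM}$ with*
$$\Big|f(F)-\int\psi\,dF^{\otimes M}\Big|\le e^{-N}\qquad(F\in\mathscr P).$$

*Proof* Choose an integer $L$, with $d\le L\le Cd\log(2d)$, such that $(6\cdot10^5L)^d\le e^L$. Put
$$\Lambda=e^{200L^3},\qquad Z=2^{14d+1}\Lambda^{11}.$$
The constant in the hypothesis on $N$ is chosen so that $Z\le e^N$. Let
$$\ell=\lceil1440\,dN/\kappa^2\rceil,\qquad\rho_j=2^j\sqrt{\ell/(90M)},\qquad r=\kappa\rho_0/2 .$$
If $\rho_0>1/4$, then $M\le C\sqrt{\ell M}$, and the expectation of $\psi$ itself serves as $f$. Otherwise let $I$ be the largest index with $\rho_I\le1/4$.

Let $\mathscr N$ be a maximal subset of $\mathscr P$ with mutual distances exceeding $r$. It is countable. Round $\hat F_M$ to a point of $\mathscr N$ within distance $r$, and let $E_G\subset\mathscr X^M$ be the event that the result is $G$. By (B),
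$$\sum_{G:\,H(F,G)>2r}F^{\otimes M}(E_G)\le e^{d-4N}\le e^{-3N}. \tag{5}$$

*The cut-offs.* Fix $G\in\mathscr N$ and $0\le j\le I$. Consider the annulus
$$\mathscr A_j=\{F\in\mathscr P:\rho_j<H(F,G)\le2\rho_j\}.$$
By (4), it has a $\kappa\rho_j$-net and a $\rho_j/(75000L)$-net, each with at most $e^L$ points. Apply Lemma 3 to $G$ and each point of the first net. Apply Lemma 4 to the resulting functions, with the second net as $\mathscr V$ and with $5(j+1)\ell$ in place of $N$. We obtain $q_j$, of weight at most $CL^4(j+1)\ell/\rho_j$, with $|q_j|\le\Lambda$ and
$$|q_j(F)-1|\le e^{-5(j+1)\ell}\ \text{ if }H(F,G)\le\kappa\rho_j,\qquad|q_j|\le e^{-5(j+1)\ell}\ \text{ on }\mathscr A_j .$$
If the annulus is empty, take $q_j=1$.

For distant $F$ we use (B). Let $k=\lceil100d(d+10(I+1)\ell)\rceil$, so that $H(\hat F_k,F)>1/10$ has probability at most $\epsilon=e^{-10(I+1)\ell}$. Put
$$c_G(F)=P_F\{H(\hat F_k,G)\le1/8\},\qquad B_G=c_G\prod_{j=0}^Iq_j .$$
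If $H(F,G)\le2\rho_j$, then $H(F,G)\le\kappa\rho_i$ for all $i\ge j+11$. Hence, for $F\in\mathscr P$,
$$\begin{aligned}|B_G(F)-1|&\le5e^{-5\ell}&&\text{if }H(F,G)\le2r,\\ |B_G(F)|&\le2\Lambda^{11}&&\text{if }H(F,G)\le\rho_0,\\ |B_G(F)|&\le2\Lambda^{j+11}e^{-5(j+1)\ell}&&\text{if }F\in\mathscr A_j,\\ |B_G(F)|&\le\Lambda^{I+1}c_G(F)\le\Lambda^{I+1}\epsilon&&\text{if }H(F,G)>2\rho_I .\end{aligned}\tag{6}$$
In particular $|B_G|\le Z$ on $\mathscr P$.

By (4), a ball of radius $2\rho_j$ contains at most $2^{d(j+14)}$ points of $\mathscr N$. A ball of radius $1/8$ contains at most $n_0=2^{d(I+14)}$. Since $2\rho_I>1/4$, it follows that
$$\sum_{G:\,H(F,G)>2\rho_I}c_G(F)\le n_0\epsilon . \tag{7}$$

*The approximation.* Define
$$f(F)=\sum_{G\in\mathscr N}B_G(F)\int_{E_G}\psi\,dT_\ell(F,G).$$
Its error at $F\in\mathscr P$ is at most
$$\sum_GF^{\otimes M}(E_G)\,|1-B_G(F)|+\sum_G|B_G(F)|\,\|F^{\otimes M}-T_\ell(F,G)\|. \tag{8}$$
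By (5) and (6), the first sum is at most $5e^{-5\ell}+(1+Z)e^{-3N}\le3e^{-2N}$. We split the second sum according to $H(F,G)$, and use Lemma 2, (6) and (7).

- The points with $H\le\rho_0$ contribute at most $Ze^{-\ell/2}$.
- For $\rho_j<H\le2\rho_j$, take $u=2^{j+1}$. The Taylor error is at most $16^{(j+1)\ell}$, and these points contribute at most $(Ze^{-2\ell})^{j+1}$.
- For $H>2\rho_I$, take $u=6\cdot2^{I+1}$. The Taylor error is at most $e^{7(I+1)\ell}$, and these points contribute at most $(Ze^{-3\ell})^{I+1}$.

Since $\ell\ge6N$ and $Z\le e^N$, the second sum is at most $2e^{-2N}$. So (8) is at most $e^{-N}$.

*The weight.* The product of the $q_j$ has weight at most
$$CL^4\ell\sum_j(j+1)/\rho_j\le CL^4\sqrt{\ell M}.$$
The Taylor term has weight at most $C\sqrt{\ell M}$. Represent all the $c_G$ by indicators computed from the same $k$ observations. At most $n_0$ of these indicators are nonzero at once. The sum over $G$ therefore adds at most $k+\log n_0\le Cd\sqrt{\ell M}$ to the weight. Finally, $L^4\sqrt\ell\le Cd^5\sqrt N$. ∎

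*Proof of Theorem 1* Group the observations into blocks of length $b\le M$. By Lemma 1(c), Lemma 5 applies to the model of blocks, with $\lceil M/b\rceil$ in place of $M$. Integrate the approximation against $\nu$ and take the supremum over $\psi$. With $\Gamma=Cd^5$ and $w=\Gamma\sqrt{NM/b}$, we get
$$\|\nu^{(M)}\|\le e^{-N}+e^w\|\nu^{(K)}\|,\qquad\text{provided }N\ge Cd^4\text{ and }bw\le K. \tag{9}$$

Write $\|\nu^{(K)}\|+e^{-K}=e^{-\lambda}$, so that $\lambda\le K$. Take $N=\lambda K/(4\Gamma^2M)$. If $N<Cd^4$, then (2) follows from $\|\nu^{(M)}\|\le1$.

Otherwise take $b=\lfloor K^2/(\Gamma^2NM)\rfloor$, which lies between 1 and $M$. Then $bw\le K$ and
$$w\le K/b\le2\Gamma^2NM/K=\lambda/2 .$$
So (9) gives $\|\nu^{(M)}\|\le e^{-N}+e^{-\lambda/2}\le2e^{-N}$, which is (2). ∎

To pass to regret, let $S$ be the mean of $\varphi$ over the present sample. For $t>0$, let $\delta_\Pi^t$ be the Bayes rule for $\Pi$, clipped to the interval $[S-t/\sqrt M,\,S+t/\sqrt M]$. On samples where the Bayes rule is undefined we use $S$.

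**Lemma 6.** *For any two priors,*
$$M\operatorname{Reg}(\delta^t_{\Pi'},\Pi)\le6t^2\|(\Pi-\Pi')^{(2M)}\|+9e^{-t^2}.$$

*Proof* Put $\tau=t/\sqrt M$, and let $S'$ be the mean of $\varphi$ over $M$ further observations from $F$. For a rule $S+a$ with $|a|\le\tau$, its risk minus the risk of $S$ is
$$Q_\Pi(a)=E_\Pi[a^2+2a(S-S')].$$
By Hoeffding's inequality, $P(|S-S'|>u)\le2e^{-Mu^2}$. Clipping $S-S'$ at $\pm\tau$ therefore changes $Q_\Pi(a)$ by at most $2e^{-t^2}/M$. The clipped integrand is bounded by $3\tau^2$. Hence
$$|Q_\Pi(a)-Q_{\Pi'}(a)|\le3\tau^2\|(\Pi-\Pi')^{(2M)}\|+4e^{-t^2}/M .$$
For each prior, the clipped Bayes rule minimizes $Q$ in this class. So under $\Pi$ the risk of $\delta^t_{\Pi'}$ exceeds that of $\delta^t_\Pi$ by at most twice the last bound. By the inequalities of Jensen and Hoeffding, the regret of $\delta^t_\Pi$ is at most $E(|\mu(F)-S|-\tau)_+^2\le e^{-2t^2}/M$. ∎

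*Proof of Theorem 2* The historical units are independent with law $\Pi^{(K)}$. Let $\hat P_n$ be their empirical law in the countable case. In the Euclidean case, let it be a histogram that is $L^1$-consistent for all densities [19]. Then $\|\hat P_n-\Pi^{(K)}\|\to0$ in probability.

Let $\hat d$ be the least integer for which some prior $\hat\Pi$ of dimension at most $\hat d$ satisfies
$$\|\hat\Pi^{(K)}-\hat P_n\|\le e^{-K}.$$
Choose such a prior, and put $\delta_n=\delta^t_{\hat\Pi}$ with $t^2=K^2/M$. If no such prior exists, put $\delta_n=S$. The choice is measurable, because $\hat P_n$ has countably many values.

With probability tending to one, $\Pi$ itself satisfies the displayed inequality, and so $\hat d\le d$. By Lemma 1(b), $\nu=(\Pi-\hat\Pi)/2$ is then carried by a model of dimension at most $Cd$. Also $\|\nu^{(K)}\|\le e^{-K}$, and $2e^{-K}\le e^{-K/4}$. Theorem 1 gives
$$\|\nu^{(2M)}\|\le\exp(Cd^4-ct^2/d^{10}).$$
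Apply Lemma 6 conditionally on the historical data. The factor $t^2$ is absorbed by changing $c$ and $C$. On the exceptional event the loss is at most 1. This proves (3). ∎

## § 3. Further Results

**1. The number of historical units.**

When the model is known and satisfies (A) at all scales, the limit in Theorem 2 can be replaced by a uniform bound.

**Theorem 3.** *Let a known model $\mathscr P$ satisfy* (A) *for all $r>0$. Let $J\ge1$, and suppose that*
$$Cd^7\sqrt{JM}\le K\le M,\qquad\log n\ge C\big(d\log M+d^{15}JM/K\big).$$
*Then some EB rule has regret at most $e^{-J}/M$ for every prior on $\mathscr P$.*

*Proof* Put $\eta=\exp\{-C'd^{10}(d^4+J)M/K\}$, with $C'$ a large absolute constant. The hypothesis on $K$ gives $e^{-K}\le\eta$.

The model has an $\eta/\sqrt K$-net with $m\le(3\sqrt K/\eta)^d$ points. Since $\|F^{\otimes K}-G^{\otimes K}\|\le2\sqrt K\,H(F,G)$, the law $\Pi^{(K)}$ is within $2\eta$ of a mixture of $m$ known densities.

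For such mixtures, the minimum distance estimate has expected $L^1$ error at most three times the approximation error plus $C\sqrt{m/n}$ [20]. The hypothesis on $n$ gives $n\ge m/\eta^2$. So we obtain a prior $\hat\Pi$ on the net with
$$E\|(\hat\Pi-\Pi)^{(K)}\|\le C\eta .$$
Theorem 1 and Jensen's inequality give $E\|(\hat\Pi-\Pi)^{(2M)}\|\le e^{-2J}/50$ if $C'$ is large enough. Lemma 6 with $t^2=J+3$ completes the proof. ∎

The hypothesis on $\mathscr P$ holds for (1) on any compact parameter interval, with $d$ depending on $h$ and the interval. This follows from the superadditivity of $B$ in Lemma 1(a).

**2. Lower bounds.**

**Theorem 4.** (a) *Fix a family* (1), *a compact interval $\Theta_0$ in the interior of $\Theta$, and a function $\varphi$ whose mean is not constant on $\Theta_0$. There is $c_1>0$, depending only on these, with the following property. If $M\ge1/c_1$ and some rule has regret at most $c_1/M$ for all priors on $\Theta_0$, then*
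$$\log n\ge c_1(\log M+M/K)\quad\text{when }\sqrt M\le K\le M,$$
$$K\ge c_1\sqrt M\quad\text{when }h\text{ has finite support}.$$

(b) *For each $m\ge1$ there are a model of dimension at most $Cm$ and a function $\varphi$ with the following property. If $m\le cM$ and $K\le c\sqrt{mM}$, then for every $n$, every rule has regret at least $c/M$ at some prior on the model.*

*Proof* Put $|t|^2=m^{-1}\sum t_i^2$ and $\mathbf e=(1,\dots,1)$. Both parts use a family $F_t$, $t\in[-a,a]^m$, such that for some constant $A$,
$$\frac{|t-t'|}A\le H(F_t,F_{t'})\le A|t-t'|,$$
$$|\mu(F_t)-\mu(F_{t'})|\le A|t-t'|,\qquad|\mu(F_{t+s\mathbf e})-\mu(F_{t-s\mathbf e})|\ge\frac sA .$$

In (a), take $m=1$ and $t=\log(\theta/\theta_0)$, where $\theta_0$ is an interior point of $\Theta_0$ at which the mean of $\varphi$ has nonzero derivative. Take $a$ small.

In (b), take $2m$ letters $(\pm,i)$ with probabilities $(1\pm t_i)/(2m)$, and let $\varphi$ indicate the plus sign. Here $a=1/2$ and $A=3$. The model satisfies (A) at all scales with $Cm$ in place of $d$.

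*A class of priors.* Let $s=1/(6A\sqrt M)$ and $\Delta=C_1\sqrt{m/M}$, where $C_1$ is large in terms of $A$. Let $\Delta\le\rho\le a$. By comparing volumes, the cube $[-\rho/2,\rho/2]^m$ contains a $\Delta$-separated set $\mathscr T=\{t^1,t^2,\dots\}$ with at least $(\rho/5\Delta)^m$ points. Given probabilities $w_i$ and signs $\sigma_i$, let $\Pi_{w,\sigma}$ put mass $w_i$ at $t^i+\sigma_is\mathbf e$.

These atoms are $\Delta/2$-separated, so at most $(2u+3)^m$ of them lie within $(u+1)\Delta/2$ of a given one. Maximum likelihood over the atoms confuses two atoms at Hellinger distance $H$ with probability at most $e^{-MH^2/2}$. Hence the Bayes risk of $\Pi_{w,\sigma}$ is at most
$$\sum_{u\ge1}(2u+3)^mA^2(u+1)^2\Delta^2e^{-Mu^2\Delta^2/(8A^2)}\le\frac{s^2}{16A^2}, \tag{11}$$
uniformly in $m$, by the choice of $C_1$.

The laws of the present sample at $t^i\pm s\mathbf e$ have squared Hellinger distance at most $1/8$. Suppose that these two points are paired with two laws of the historical data whose squared distance is also at most $1/8$. The two joint laws then have common mass at least $1/2$. So the average of the two risks of any rule is at least
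$$s^2/(8A^2). \tag{12}$$
Whenever (12) applies to every $i$, comparison with (11) gives regret at least $s^2/(16A^2)$, a constant multiple of $1/M$.

*Matching expectations.* Let $V$ be a linear space of functions of $t$ with $\dim V<|\mathscr T|$. There are numbers $\lambda_i$ with $\sum|\lambda_i|=1$ and
$$\sum_i\lambda_i\big[v(t^i+s\mathbf e)-v(t^i-s\mathbf e)\big]=0\qquad(v\in V).$$
With $w_i=|\lambda_i|$ and $\sigma_i$ the sign of $\lambda_i$, the priors $\Pi_{w,\sigma}$ and $\Pi_{w,-\sigma}$ give equal expectations to all members of $V$.

For (b), take $\rho=a$, and let $V$ be the polynomials of degree at most $K$. Then
$$\dim V=\binom{K+m}m\le\big(6\max(K,m)/m\big)^m<|\mathscr T|$$
under the stated conditions. The two historical laws coincide, and (b) follows.

If $h$ is supported in $\{0,\dots,x_0\}$, take $\rho=a$ and let $V$ be spanned by $\beta(\theta)^K\theta^x$, $0\le x\le Kx_0$. The historical laws again coincide when $Kx_0+1<a/(5\Delta)$. This proves the last assertion of (a).

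Now let $h$ be arbitrary and $\sqrt M\le K\le M$. Let $V$ be the polynomials of degree at most $\ell=\lfloor c_2M/K\rfloor$, and take $\rho=5\Delta(\ell+2)$. For small complex $z$, with $\gamma$ the cumulant function,
$$\|F_z^{\otimes K}\|=\exp\{K[\gamma(\operatorname{Re}z)-\operatorname{Re}\gamma(z)]\}\le e^{C_2K|z|^2}.$$
Suppose that $\ell\ge1$, that $c_2$ is small and that $M$ is large. Cauchy's estimate on $|z|=e\rho$ shows that, for $|t|\le\rho$, the Taylor remainder of $F_t^{\otimes K}$ after degree $\ell$ has norm at most
$$e^{-\ell}\exp(C_2Ke^2\rho^2)\le e^{-\ell/2}.$$
The two laws of one historical unit thus differ by at most $2e^{-\ell/2}$. Since $H^2\le\|\cdot\|$, the bound (12) applies unless $n>e^{\ell/2}/16$. This last inequality holds trivially if $\ell=0$.

Finally, take $\rho=a$, uniform weights, and independent uniform signs. Changing one sign changes the law of a historical unit by at most $2/|\mathscr T|$. Averaging over the signs, (12) applies to each $i$ unless $n>|\mathscr T|/16$, which is at least a constant multiple of $\sqrt M$. The two lower bounds on $n$ together complete the proof of (a). ∎

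Theorems 3 and 4 answer the second question up to constants for every family (1) on a compact interval, under the assumptions of Theorem 4(a). Regret of a sufficiently small multiple of $1/M$ requires, and is attained with,
$$\log n\asymp\log M+M/K,$$
for $K$ between a large multiple of $\sqrt M$ and $M$. When $h$ has finite support, the least workable $K$ is of order $\sqrt M$. Taking $m$ proportional to $M$ in Theorem 4(b) shows that, without a restriction on dimension, $K$ must be of order $M$.

We have not determined the best power of $d$ in the threshold for $K$. The results above place it between $1/2$ and $7$. Nor is the rule of Theorem 2 claimed to be computationally efficient.

## References

[1] Robbins, H., An empirical Bayes approach to statistics, *Proc. Third Berkeley Symp. Math. Statist. Prob.*, **1** (1956), 157–163.

[2] Chen Xiru, Asymptotically optimal empirical Bayes estimation for parameter of one-dimensional discrete exponential families, *Chin. Ann. of Math.*, **4B**:1 (1983).

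[3] Johns, M. V. Jr., Non-parametric empirical Bayes procedures, *Ann. Math. Statist.*, **28** (1957), 649–669.

[4] Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O., Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data, *J. Amer. Statist. Assoc.*, **118** (2023); arXiv:1911.05970.

[5] O'Bryan, T. E., Some empirical Bayes results in the case of component problems with varying sample sizes for discrete exponential families, *Ann. Statist.*, **4** (1976), 1290–1293.

[6] Li, X. and Yang, C., Recalibrating many questions with few labels: minimax rates and identification limits, arXiv:2610.18488 (2026).

[7] Tian, K., Kong, W. and Valiant, G., Learning populations of parameters, *Adv. Neural Inf. Process. Syst.*, **30** (2017).

[8] Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S., Maximum likelihood estimation for learning populations of parameters, *Proc. ICML* (2019).

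[9] Bogdanov, A., Mande, N. S., Thaler, J. and Williamson, C., Approximate degree, secret sharing, and concentration phenomena, arXiv:1906.00326 (2019).

[10] Li, J., Rabani, Y., Schulman, L. J. and Swamy, C., Learning arbitrary statistical mixtures of discrete distributions, *Proc. STOC* (2015).

[11] Wei, Y. and Nguyen, X., Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences, *Ann. Statist.*, **50** (2022); arXiv:2004.05542.

[12] Vandermeulen, R. A. and Saitenmacher, R., Generalized identifiability bounds for mixture models with grouped samples, arXiv:2207.11164 (2022).

[13] Kothari, R. and O'Donnell, R., Mean estimation when you have the source code; or, quantum Monte Carlo methods, arXiv:2208.07544 (2022).

[14] Belovs, A., Quantum algorithms for classical probability distributions, *Proc. ESA* (2019).

[15] Valiant, L. G. and Vazirani, V. V., NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.*, **47** (1986), 85–93.

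[16] Beigel, R., Reingold, N. and Spielman, D., The perceptron strikes back, *Proc. Sixth Structure in Complexity Theory Conf.* (1991), 286–291.

[17] Le Cam, L., Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, **1** (1973), 38–53.

[18] Birgé, L., Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **42** (2006), 273–325.

[19] Devroye, L. and Györfi, L., *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York, 1985.

[20] Devroye, L. and Lugosi, G., *Combinatorial Methods in Density Estimation*, Springer, New York, 2001.
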